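# Condition-Based Production under Poisson Deterioration: A Short Proof of Policy Monotonicity

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A production system earns revenue and deteriorates at rates that depend on its production rate. Deterioration occurs in Poisson shocks, and an increasing convex maintenance cost is due at a planned date. The main theorem of Drent, Drent, and Arts (2024) states that the optimal production rate decreases in the deterioration level, the time until maintenance, and the base rate of deterioration. We look for a short proof.

**Methodology/Results:** After a rescaling of time, the price of deterioration solves a triangular system of differential equations in which the base rate enters only through the initial values. One induction orders the solutions and gives all three monotonicity properties. We assume that the revenue and deterioration functions are continuous, that the latter is increasing and vanishes at zero, and that a failed system earns what an idle one does. Ties go always to the largest, or always to the smallest, optimal rate. The proof also repairs the argument for the base rate, which in the arXiv version of that paper rests on a submodularity property that can fail.

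**Managerial Implications:** In this model, condition, remaining time, and base rate affect production through a single price. Each of them raises the price, and a higher price calls for less production.

## 1. Introduction

Running equipment harder earns more revenue, but it also wears the equipment out sooner. When maintenance dates are fixed in advance, a decision maker (DM) who monitors the equipment can manage this trade-off through the production rate. She slows a worn machine down, and she speeds a healthy one up as its maintenance date approaches.

Drent et al. (2024), henceforth DDA, formalize this advice for Poisson deterioration. Their Theorem 1 states that the optimal production rate is decreasing in the deterioration level $x$, the remaining time $t$, and the base rate $\lambda$. (Statement numbers, and our comments on their proofs, refer to the arXiv version.) They treat each variable separately:

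- For $x$, they combine a sample path argument with differential inequalities for second differences and Grönwall's lemma.
- For $t$, they pass to a discrete-time model and invoke a convergence theorem.
- For $\lambda$, they use two preservation lemmas, submodularity of the optimal profit, and Topkis' theorem.

We replace these arguments by one. Our contributions are the following.

1. We prove the theorem under DDA's assumptions, with a consistent rule for ties. The core is a single induction that uses the revenue and deterioration functions only through the fact that one auxiliary function is decreasing. We use none of DDA's results, and we prove the optimality of the policy as well.
2. We close a gap. The submodularity claimed in DDA's Proposition 4 fails in general, and their proof of monotonicity in $\lambda$ depends on it. Our proof shows that the conclusion is nevertheless correct.
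3. We recover in a few lines their Theorem 2, on the length of the maintenance interval.

We discuss earlier work in §2 and set up the model in §3. The results are in §4, and §5 concludes. Appendix A contains the proofs.

## 2. Literature Review

Two streams of literature bear on this note: condition-based production, which supplies the problem, and the allocation of a finite stock before a deadline, which supplies much of the method.

Uit het Broek et al. (2020) introduce condition-based production. They characterize optimal policies under deterministic deterioration and explore the stochastic case numerically. The closest work to ours is DDA. The model and both theorems are theirs, and we know of no other proof of their Theorem 1. Like them, we use downward induction on the deterioration level. They apply it to second differences at one base rate, whereas we compare any two levels at any two base rates.

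In the second stream, Albright (1974) describes the optimal thresholds for sequential assignment with Poisson arrivals by differential equations; Dervovic et al. (2021, Theorem 1) give a convenient statement. Our system (3) has the same form, with nonzero initial values that come from the maintenance cost. Gallego and van Ryzin (1994) prove monotonicity in stock and time for dynamic pricing, and they handle time-varying demand by rescaling time. We borrow that device.

The ordering of solutions that we prove is an elementary case of the comparison principle for cooperative systems (Kamke 1932; see Smith 1995). In a related spirit, Cheng and Yao (2026) use Nagumo's invariance theorem to order the marginal costs of a battery-swapping model across states and capacities. None of these tools is new. What we add is the observation that, in the right variables, DDA's three assertions reduce to one comparison.

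## 3. Problem Formulation

The deterioration level lies in $\{0,1,\dots,\xi\}$, where $\xi\ge1$ is the failure level. The DM chooses a production rate $s\in\mathscr S=[0,\bar s]$. Revenue then accrues at rate $r(s)$, and the level rises by one at rate $\lambda f(s)$, where $\lambda\geq0$ is the base rate. A failed system must be run at $s=0$. Maintenance at level $x$ costs $c_m(x)$. Monotonicity is always meant in the weak sense.

**Assumption 1.** *The functions $r$ and $f$ are continuous, and $f$ is increasing with $f(0)=0$. The cost $c_m$ is increasing and convex; that is, the increments $d_x\triangleq c_m(x+1)-c_m(x)$ satisfy $0\le d_0\le\dots\le d_{\xi-1}$.*

This assumption is in force throughout. DDA also take $r$ increasing, $r(0)\le0$, and $c_m\geq0$, none of which we need.

Suppose that maintenance is $t$ time units away, and let $Y_k$ be the level after $k\in[0,t]$ time units. An admissible policy $u$ is a predictable $\mathscr S$-valued process $(s_k)$ under which $Y$ has unit jumps with intensity $\lambda f(s_k)$, and $s_k=0$ whenever $Y_{k-}=\xi$. As in DDA's Equation (1), the expected profit and its optimum are

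$$
J^u_\lambda(x,t)\triangleq\mathbb E_u\Big[\int_0^t r(s_k)\,dk-c_m(Y_t)\ \Big|\ Y_0=x\Big],
\qquad J^*_\lambda(x,t)\triangleq\sup_u J^u_\lambda(x,t). \tag{1}
$$

For $x<\xi$, write $\Delta_\lambda(x,t)\triangleq J^*_\lambda(x,t)-J^*_\lambda(x+1,t)$.

Consider first a static problem in which the DM pays a price $p$ per unit of $f(s)$. Let

$$
H(p)\triangleq\max_{s\in\mathscr S}\,[\,r(s)-pf(s)\,],\qquad p\in\mathbb R, \tag{2}
$$

and let $\sigma(p)$ be the largest maximizer. Everything below also holds if $\sigma(p)$ denotes the smallest maximizer throughout. We represent failure by an infinite price, and set $H(\infty)\triangleq r(0)$ and $\sigma(\infty)\triangleq0$.

**Lemma 1.** *The functions $H$ and $\sigma$ are decreasing on $\mathbb R\cup\{\infty\}$, and $H$ is Lipschitz on $\mathbb R$.*

Next, define *price curves* $q^\lambda_x(\tau)$, $\tau\geq0$, by $q^\lambda_\xi\equiv\infty$ and

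$$
\frac{d q^\lambda_x}{d\tau}=H(q^\lambda_x)-H(q^\lambda_{x+1}),\qquad q^\lambda_x(0)=\lambda d_x,\qquad x=0,\dots,\xi-1. \tag{3}
$$

The right-hand side is globally Lipschitz on $\mathbb R^\xi$. By the Picard–Lindelöf theorem, (3) has a unique continuously differentiable solution on $[0,\infty)$. The next lemma, a standard verification result, shows that these curves solve the control problem.

**Lemma 2.** *For all $x$, $t\geq 0$, and $\lambda\geq0$, the policy with production rates*

$$
s^*_\lambda(x,t)\triangleq\sigma\big(q^\lambda_x(\lambda t)\big) \tag{4}
$$

*is optimal, and*

$$
J^*_\lambda(x,t)=-c_m(x)+\int_0^t H\big(q^\lambda_x(\lambda k)\big)\,dk. \tag{5}
$$

*Moreover, $\lambda\Delta_\lambda(x,t)=q^\lambda_x(\lambda t)$ for $x<\xi$.*

For $x<\xi$, Lemma 2 gives the Hamilton–Jacobi–Bellman (HJB) equation

$$
\frac{\partial J^*_\lambda(x,t)}{\partial t}=\max_{s\in\mathscr S}\,[\,r(s)-\lambda f(s)\Delta_\lambda(x,t)\,],
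$$

and $s^*_\lambda(x,t)$ is its largest (or smallest) maximizer. Thus (4) is the optimal production rate of DDA. The advantage of (3) is that $\lambda$ has left the dynamics and appears only in the initial values.

## 4. Analytical Results

We first treat the production policy for a given maintenance date, and then the choice of that date.

### 4.1. Monotonicity of the Optimal Production Rate

The following proposition is the heart of the proof.

**Proposition 1.** *If $0\le x\le y\le\xi$, $0\le\lambda\le\mu$, and $0\le\tau\le\tau'$, then $q^\lambda_x(\tau)\le q^\mu_y(\tau')$.*

The intuition is that price curves cannot cross. They start in the right order because maintenance costs are increasing and convex. If the lower curve ever rose above the upper one, it would have the smaller slope, so it could not have got there. Once the curves are ordered, (3) says that each of them is increasing.

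Since a higher price means a lower production rate, the main theorem follows at once.

**Theorem 1** (DDA, Theorem 1). *Under Assumption 1, with ties broken always toward the largest or always toward the smallest maximizer, the optimal production rate $s^*_\lambda(x,t)$ is decreasing in $x$, $t$, and $\lambda$.*

Formula (4) explains the three effects. A worse condition selects a higher price curve. More remaining time moves the DM further along her curve. A higher base rate does both.

For $\lambda>0$, Proposition 1 also says that $\Delta_\lambda(x,t)$ is increasing in $x$ and $t$, which are DDA's Propositions 1 and 2. Three remarks relate our formulation to theirs.

**Remark 1 (Ties).** When the maximizer is unique, the tie-breaking rule plays no role. In general some rule is needed. If $\xi=1$, $r(s)=f(s)=s$, and $\lambda d_0=1$, then $q_0^\lambda\equiv1$ and every production rate is optimal before failure.

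**Remark 2 (Submodularity).** DDA's Proposition 4 asserts that $J^*_\lambda(x,t)$ is submodular in $(x,\lambda)$, which means that $\Delta_\lambda(x,t)$ is increasing in $\lambda$. Take $\xi=1$, $\mathscr S=[0,1]$, $r(s)=f(s)=s$, and $d_0=1$. Then $H(p)=\max(1-p,0)$. For $0<\lambda<1$, (3) gives $q^\lambda_0(\tau)=1-(1-\lambda)e^{-\tau}$, and so

$$
\Delta_\lambda(0,t)=e^{-\lambda t}+\int_0^te^{-\lambda k}\,dk .
$$

This is strictly *decreasing* in $\lambda$ for every $t>0$. Their proof applies an inequality for a fixed production rate to terms evaluated at two different rates. Theorem 1 needs only that the product $\lambda\Delta_\lambda(x,t)$ is increasing in $\lambda$, and Proposition 1 provides this.

**Remark 3 (Revenue after failure).** Under objective (1), a failed system earns $r(0)$ per unit of time. The HJB equation printed in DDA's Lemma 1 has $0$ in its place. The two agree if $r(0)=0$. If $r(0)<0$, one must follow the objective, because the printed equation rewards failure and makes the theorem false.

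To see this, take $\xi=\lambda=1$, $\mathscr S=[0,1]$, $f(s)=s$, $r(s)=s-1$, and $d_0=2$. The printed equation gives $\Delta'=\max(-1,-\Delta)$ with $\Delta(0)=2$. Hence $\Delta=2-t$ for $t\le1$ and $\Delta=e^{1-t}$ for $t\geq1$. The maximizer is then $0$ for $t<1$ and $1$ for $t>1$.

### 4.2. The Length of the Maintenance Interval

If the system is renewed every $T>0$ time units and operated optimally in between, the average profit is $g(T)\triangleq J^*_\lambda(0,T)/T$. Because prices increase along each curve, the integrand in (5) is decreasing. This gives DDA's second theorem.

**Theorem 2** (DDA, Theorem 2). *Under Assumption 1, a strict local maximizer of $g$ is its unique global maximizer.*

## 5. Concluding Remarks

The monotonicity of the optimal condition-based production policy comes down to the ordering of a family of price curves. The useful quantity is $\lambda\Delta_\lambda$, viewed as a function of the rescaled time $\lambda t$. The marginal value $\Delta_\lambda$ itself can fall as the base rate rises. Our argument relies on unit deterioration increments and a known base rate. We make no claim about larger jumps or about the optimal policy when the base rate must be learned.

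## Appendix A. Proofs

### A.1. Proof of Lemma 1

Each function $p\mapsto r(s)-pf(s)$ is decreasing and Lipschitz with constant $f(\bar s)$, so the same holds for $H$ on $\mathbb R$. Taking $s=0$ in (2) gives $H(p)\ge r(0)=H(\infty)$.

For $\sigma$ we use the usual decreasing-differences argument. If $s<s'$, the gain from replacing $s$ by $s'$ is $r(s')-r(s)-p\,[f(s')-f(s)]$, which is decreasing in $p$. Let $p\le p'<\infty$.

- Every rate above the largest maximizer at $p$ is strictly worse than that maximizer at $p$, and hence at $p'$.
- Every rate below the smallest maximizer at $p'$ is strictly worse than that maximizer at $p'$, and hence at $p$.

So $\sigma(p')\le\sigma(p)$ under either rule. Finally, $\sigma(\infty)=0\le\sigma(p)$. ∎

### A.2. Proof of Lemma 2

Fix $\lambda$, drop it from the notation for $q$, and let $V(x,t)$ be the right-hand side of (5). Put $D(x,t)\triangleq V(x,t)-V(x+1,t)$ for $x<\xi$, and $D(\xi,t)\triangleq0$. By (3),

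$$
\lambda D(x,t)=\lambda d_x+\int_0^t\lambda\,q_x'(\lambda k)\,dk=q_x(\lambda t),\qquad x<\xi. \tag{6}
$$

Take any admissible policy $u$, start from $Y_0=x$, and write $P_k\triangleq q_{Y_{k-}}(\lambda(t-k))$. The path $k\mapsto V(Y_k,t-k)$ has derivative $-H(P_k)$ between jumps, and it falls by $D(Y_{k-},t-k)$ at a jump. Therefore

$$
-c_m(Y_t)=V(x,t)-\int_0^tH(P_k)\,dk-\int_0^tD(Y_{k-},t-k)\,dY_k .
$$

By the definition of a stochastic intensity (Brémaud 1981, Chapter II), $\mathbb E_u\int_0^tZ_k\,dY_k=\mathbb E_u\int_0^tZ_k\,\lambda f(s_k)\,dk$ for every bounded predictable $Z$. Apply this with $Z_k=D(Y_{k-},t-k)$, add the expected revenue, and use (6). The time after failure contributes $r(0)-H(\infty)=0$, so

$$
J^u_\lambda(x,t)=V(x,t)-\mathbb E_u\int_0^t\mathbf 1\{Y_{k-}<\xi\}\,\Big(H(P_k)-\big[r(s_k)-P_kf(s_k)\big]\Big)\,dk .
$$

The integrand is nonnegative by (2), and it vanishes under the feedback rule $s_k=\sigma(P_k)$. This rule is admissible: $\sigma$ is monotone and hence measurable, so the rule defines a pure birth process with bounded rates that stops at $\xi$. Thus the rule is optimal and $J^*_\lambda=V$. The last assertion of the lemma is (6). ∎

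### A.3. Proof of Proposition 1

Fix $\lambda\le\mu$. We show by downward induction on $y$ that

$$
q^\lambda_x(\tau)\le q^\mu_y(\tau)\qquad\text{for all }x\le y\text{ and }\tau\geq0. \tag{7}
$$

This is trivial for $y=\xi$. Let $x\le y<\xi$ and $w\triangleq q^\lambda_x-q^\mu_y$. Then $w(0)=\lambda d_x-\mu d_y\le0$, and by (3),

$$
w'=\big[H(q^\lambda_x)-H(q^\mu_y)\big]+\big[H(q^\mu_{y+1})-H(q^\lambda_{x+1})\big].
$$

Since $H$ is decreasing, the second bracket is nonpositive by the induction hypothesis, and the first is nonpositive wherever $w>0$. If $w(\tau_1)>0$ for some $\tau_1$, let $\tau_0$ be the last zero of $w$ before $\tau_1$. Then $w'\le0$ on $(\tau_0,\tau_1]$, so $w(\tau_1)\le0$, a contradiction. This proves (7).

In particular, (7) with equal base rates gives $q^\mu_y\le q^\mu_{y+1}$ for $y<\xi$. By (3), $q^\mu_y$ is therefore increasing, as is the constant $q^\mu_\xi$. Hence $q^\lambda_x(\tau)\le q^\mu_y(\tau)\le q^\mu_y(\tau')$. ∎

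### A.4. Proof of Theorem 1

Let $x\le y$, $t\le t'$, and $\lambda\le\mu$. Then $\lambda t\le\mu t'$, so Proposition 1 and Lemma 1 give

$$
s^*_\lambda(x,t)=\sigma\big(q^\lambda_x(\lambda t)\big)\ \ge\ \sigma\big(q^\mu_y(\mu t')\big)=s^*_\mu(y,t'). \qquad ∎
$$

### A.5. Proof of Theorem 2

By Proposition 1 and Lemma 1, the integrand in (5) is decreasing, so $J^*_\lambda(0,T)$ is concave in $T$. Let $T'$ be a strict local maximizer of $g$, and suppose that $g(T'')\ge g(T')$ for some $T''\neq T'$. The concave function $T\mapsto J^*_\lambda(0,T)-g(T')\,T$ is nonnegative at $T'$ and $T''$, and hence between them. So $g\ge g(T')$ on that whole interval, which contradicts the choice of $T'$. ∎
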